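# Fano's Inequality for Two or More I.I.D. Samples: A Square-Root Law and Projective Planes

Claude

*Autonomous unpublished manuscript*

***Abstract*— Let a parameter with $M$ possible values be estimated from $n$ i.i.d. samples, with MAP error probability $\varepsilon$. Fano's inequality bounds the posterior entropy by $H_b(\varepsilon)+\varepsilon\log(M-1)$, and for $n=1$ this is sharp. We show that for each fixed $n\ge2$ and each positive prior $p$, the largest possible posterior entropy is $H_b(\varepsilon)+\varepsilon\log\kappa(p)+o(\varepsilon)$ as $\varepsilon\to0$, where $\kappa(p)$ solves a weighted Zarankiewicz problem. For the uniform prior, $\kappa$ is asymptotic to $\sqrt M$. It is at most $(\sqrt{4M-3}-1)/2$, with equality for $M>3$ if and only if a projective plane with $M$ points exists. For the uniform prior we also prove the nonasymptotic bound $\varepsilon\log(K/\varepsilon)+O(\varepsilon)$, where $K=\min\{M,\sqrt M+M^{3/2}\varepsilon\}$, for all $M$, $\varepsilon$ and $n\ge2$. For $n=2$ and $\varepsilon\le1/2$ it is attained to within $O(\varepsilon)$, apart from a possible loss of $\varepsilon\log\log M$ in an intermediate range of $\varepsilon$.**

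***Index Terms*— Bayesian parameter estimation, posterior entropy, error probability, Fano's inequality, Zarankiewicz problem, projective plane.**

## I. Introduction

Let $X$ take values in a set $\mathcal X$ of size $M\ge2$, with prior probabilities $p(x)>0$. A *model* assigns to each $x$ a distribution $p(\cdot\mid x)$ on a measurable space $\mathcal Y$. We observe $n$ independent samples $Y^n$ from $p(\cdot\mid X)$. The posterior entropy and the error probability $\varepsilon=P_e(X\mid Y^n)$ of the maximum *a posteriori* (MAP) estimator satisfy Fano's inequality

$$H(X\mid Y^n)\le H_b(\varepsilon)+\varepsilon\log(M-1), \tag{1}$$

where $H_b$ is the binary entropy function and logarithms are natural.

Kanaya and Han [1], following Rényi and Hellman and Raviv [2], proved that both quantities decay at the exponential rate given by the smallest pairwise Chernoff information. Their upper bound on the entropy comes from (1), with $Y^n$ treated as a single observation. Rameshwar and Weinberger [3] later obtained the same exponent with an $O(\log n)$ correction term.

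For a single observation the relation between the two quantities is well understood. Feder and Merhav [4] describe their joint range. Ho and Verdú [5] give the tight upper bound for a prescribed prior, which coincides with (1) for small $\varepsilon$. Sason and Verdú [6] treat Rényi entropies, and Prasad [7] sharpens (1) by using further posterior probabilities. None of these bounds on the entropy exploits the i.i.d. structure of the observation.

We ask how far (1) can be improved when that structure is used. Define

$$F_n(p,\varepsilon)=\sup\{H(X\mid Y^n):P_e(X\mid Y^n)=\varepsilon\},$$

where the supremum is over all models. We prove that, for every fixed $p$ and $n\ge2$,

$$F_n(p,\varepsilon)=H_b(\varepsilon)+\varepsilon\log\kappa(p)+o(\varepsilon)\qquad(\varepsilon\to0). \tag{2}$$

The constant $\kappa(p)$ does not depend on $n$ and is of order $\sqrt M+M\max_xp(x)$. For seven equiprobable values, for example, the $\log6$ in (1) becomes $\log2$, and an extremal model is built on the seven-point plane. The upper bound in (2) is uniform in $n$, so it applies in the setting of [1], where the model is fixed and $n\to\infty$. For the uniform prior, a second theorem shows how small $\varepsilon$ must be, in terms of $M$, for the improvement to appear.

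The reason for (2) is as follows. To make the entropy large, a wrong value $x$ should keep a small posterior probability on the samples typical of another value $z$. Say that $x$ then imitates $z$. If two values both imitate $z$ and $z'$, then both can produce a sample whose first half looks like $z$ and whose second half looks like $z'$. Such samples cause errors but contribute comparatively little entropy. An extremal pattern of imitation therefore contains no $2\times2$ rectangle.

Three ingredients are borrowed. The counting of rectangle-free matrices is due to Kővári, Sós and Turán [8] and Reiman [9]. Lemma 2(c) is an analytic relative of the Gram matrix proof of Fisher's inequality [10]. The splicing of samples is akin to the cut-and-paste argument of communication complexity [11]. To our knowledge, the connection with Fano's inequality and both theorems are new.

## II. Preliminaries

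Fix a measure dominating the model. For any block $y$ of samples, let $w_x(y)$ be its density given $X=x$. For the full sample put $m(y)=\sum_xp(x)w_x(y)$. Let $\pi(x\mid y)$ be the posterior and $\hat x(y)$ a MAP estimator. For a nonnegative vector $c=(c_z)_{z\in\mathcal X}$ put

$$\Delta(c)=\sum_zc_z-\max_zc_z .$$

This function is positively homogeneous and nondecreasing in each coordinate. The error probability is the integral of $e(y)=\Delta((p(x)w_x(y))_x)$. Applying $t\log(1/t)\le1-t$ to the largest posterior probability gives

$$H(X\mid Y^n)\le\varepsilon+\mathbb E\Big[\log\frac1{\pi(X\mid Y^n)};\ X\ne\hat x(Y^n)\Big]. \tag{3}$$

The letter $C$ denotes a positive constant that may change from line to line. It is absolute unless stated otherwise.

Call a 0–1 matrix $A=(A_{xz})_{x,z\in\mathcal X}$ *admissible* if its diagonal entries are all one and it has no $2\times2$ submatrix of ones. Define

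$$\kappa(p)=\max_{A\text{ admissible}}\ \sum_{x\ne z}A_{xz}\,p(z),$$

and write $\kappa_M$ for its value at the uniform prior. Thus $M(\kappa_M+1)$ is the Zarankiewicz number for matrices with unit diagonal.

*Lemma 1:* With $p_{\max}=\max_xp(x)$,

$$C^{-1}(\sqrt M+Mp_{\max})\le\kappa(p)\le\sqrt M+Mp_{\max}-1 .$$

Moreover, $\kappa_M/\sqrt M\to1$ as $M\to\infty$, and

$$\kappa_M\le\tfrac12\big(\sqrt{4M-3}-1\big), \tag{4}$$

with equality if and only if $M=3$ or there is a projective plane with $M$ points.

*Proof:* Let $A$ be optimal, $r_x=\sum_zA_{xz}p(z)$, and $R=\sum_xr_x=\kappa(p)+1$. Two columns share at most one row, so $R^2/M\le\sum_xr_x^2\le1+p_{\max}R$. This gives the upper bound on $\kappa(p)$.

For the uniform prior, the rows have $\kappa_M+1$ ones on average, and each pair of columns lies in at most one row. Convexity gives $\kappa_M(\kappa_M+1)\le M-1$, which is (4). Equality forces all rows to have equal size and every pair of columns to lie in exactly one row. Then $A$ is the incidence matrix of a triangle or a projective plane. Conversely, such a matrix has constant row and column sums, so by König's theorem its rows can be ordered to make it admissible.

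The diagonal together with one full column shows that $\kappa(p)\ge(M-1)p_{\max}$. For $M\ge7$, let $q$ be the largest prime with $N=q^2+q+1\le M$. Use the plane of order $q$ on the $N$ most probable values and the identity matrix on the rest. This gives $\kappa(p)\ge qN/M$. We have $N>M/4$ by Bertrand's postulate and $N/M\to1$ by the prime number theorem. The remaining claims follow. ∎

The next four lemmas are needed only for the nonasymptotic bound. For a family $f=(f_z)_{z\in\mathcal X}$ of nonnegative integrable functions on a probability space $(\Omega,\alpha)$, put

$$S_f(\tau)=\sum_z\alpha\{f_z\ge\tau\}^2,\qquad\|f\|^2=\sum_z\Big(\int f_z\,d\alpha\Big)^2,$$

$$\operatorname{err}(f)=\iint\Delta\big((f_z(u)f_z(u'))_z\big)\,d\alpha(u)\,d\alpha(u').$$

*Lemma 2:*

(a) $\int_0^\infty S_f(\tau)\,2\tau\,d\tau\le\|f\|^2$.

(b) $\int_0^\infty(S_f(\tau)-1)^+\,2\tau\,d\tau\le\operatorname{err}(f)$.

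(c) If $\int f_z\,d\alpha\le\mu$ for all $z$, then for every $\tau>0$

$$S_f(\tau)\le\max\Big\{\frac{2\mu}\tau,\ \Big(\frac{16\sqrt M\operatorname{err}(f)}{\tau^2}\Big)^{2/3}\Big\}.$$

*Proof:* Let $I_\tau(u,u')$ be the number of $z$ with $f_z(u)f_z(u')\ge\tau^2$. Its mean under $\alpha\times\alpha$ is at least $S_f(\tau)$. The integrals of $I_\tau$ and $(I_\tau-1)^+$ against $2\tau\,d\tau$ are $\sum_zf_z(u)f_z(u')$ and $\Delta((f_z(u)f_z(u'))_z)$, respectively. Fubini's theorem and Jensen's inequality give (a) and (b).

For (c), suppose that $S=S_f(\tau)>2\mu/\tau$. Put $B_z=\{f_z\ge\tau\}$ and $a_z=\alpha(B_z)$, so that $a_z\le\mu/\tau\le S/2$. Let

$$\ell=\sum_z1_{B_z},\qquad\psi=\sum_za_z1_{B_z}.$$

Then $\int\psi\,d\alpha=S$ and $\int\ell\,d\alpha\le\sqrt{MS}$. The integrals below are restricted to $\{\ell>0\}$.

The number $I$ of sets $B_z$ containing both $u$ and $u'$ is at most $\sqrt{\ell(u)\ell(u')}$. Hence

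$$\frac{\operatorname{err}(f)}{\tau^2}\ge\iint\frac{I(I-1)}{\sqrt{\ell(u)\ell(u')}}\,d\alpha\,d\alpha=\sum_{z\ne z'}\Gamma_{zz'}^2,\qquad\Gamma_{zz'}=\int_{B_z\cap B_{z'}}\frac{d\alpha}{\sqrt\ell}.$$

Pointwise, $\psi^2-\sum_za_z^21_{B_z}\ge((\psi-S/2)^+)^2$. Two applications of the Cauchy–Schwarz inequality now give

$$S\Big(\sum_{z\ne z'}\Gamma_{zz'}^2\Big)^{1/2}\ge\sum_{z\ne z'}a_za_{z'}\Gamma_{zz'}\ge\int\frac{((\psi-S/2)^+)^2}{\sqrt\ell}\,d\alpha\ge\frac{(S/2)^2}{\int\sqrt\ell\,d\alpha}.$$

Since $\int\sqrt\ell\,d\alpha\le(MS)^{1/4}$, we obtain $\operatorname{err}(f)/\tau^2\ge S^{3/2}/(16\sqrt M)$. ∎

*Lemma 3:* Let $f$ and $g$ be such families on $(\Omega,\alpha)$ and $(\Omega',\beta)$. For $d,\tau_0>0$,

$$(\alpha\times\beta)\{\exists z:\ f_z\ge\tau_0,\ f_zg_z\ge d\}\le\sum_{j\ge0}\sqrt{S_f(2^j\tau_0)}+\frac{3\|f\|\sqrt{\operatorname{err}(g)}}d .$$

*Proof:* Put $\tau_j=2^j\tau_0$ and $\tau_j'=d/(2\tau_j)$. On the event in question, $f_z\ge\tau_j$ and $g_z\ge\tau_j'$ for some $z$ and $j$. By the union bound and Cauchy–Schwarz, its probability is at most

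$$\sum_j\sqrt{S_f(\tau_j)S_g(\tau_j')}\le\sum_j\sqrt{S_f(\tau_j)}+\frac2d\Big(\sum_j\tau_j^2S_f(\tau_j)\Big)^{1/2}\Big(\sum_j\tau_j'^2(S_g(\tau_j')-1)^+\Big)^{1/2}.$$

The functions $S_f$ and $S_g$ are nonincreasing. So Lemma 2(a) and (b) bound the last two sums by $\frac43\|f\|^2$ and $\frac43\operatorname{err}(g)$. ∎

For the rest of this section, let the prior be uniform, $n\ge2$, and $\varepsilon>0$. Put

$$\sigma(y)=\sum_zw_z(y),\qquad\mathcal E=M\varepsilon,\qquad K_0=\sqrt M(1+\mathcal E).$$

Additional samples cannot increase the MAP error probability. Therefore

$$\int\Delta\big((w_z(y^j))_z\big)\,dy^j\le\mathcal E\qquad\text{for all }j\ge n. \tag{5}$$

Write $Y^n=(U,V,T)$, where $U$ and $V$ contain $k=\lfloor n/2\rfloor$ samples each and $T$ contains the remaining sample, if any. Densities of an empty block are equal to one.

The next lemma says that $\sigma$ is seldom much larger than $K_0$ times a product density.

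*Lemma 4:* For every product probability density $\nu(y)=\alpha(u)\beta(v)\gamma(t)$ and every $d>0$,

$$\nu\{\sigma\ge2d\nu\}\le C(K_0/d)^{1/5}.$$

*Proof:* We may assume that $\rho=K_0/d\le1$. By (5), $\nu\{\Delta((w_z)_z)\ge d\nu\}\le\mathcal E/d\le\rho$. It remains to bound the probability that $f_zg_zh_z\ge d$ for some $z$, where

$$f_z=\frac{w_z(u)}{\alpha(u)},\qquad g_z=\frac{w_z(v)}{\beta(v)},\qquad h_z=\frac{w_z(t)}{\gamma(t)}.$$

Each of these functions has mean at most one. Put $L=d\rho^{4/5}$.

First consider those $z$ with $h_z\ge L$. Apply Lemma 3 to the families $h$ and $(f_zg_z)_z$, with $\tau_0=L$. We have $S_h(\tau)\le M/\tau^2$ and $\|h\|^2\le M$. Since $4k\ge n$, (5) gives $\operatorname{err}((f_zg_z)_z)\le\mathcal E$. The probability is thus at most

$$2\sqrt M/L+3\sqrt{M\mathcal E}/d\le5\rho^{1/5}.$$

For the other $z$, fix $t$ and put $\lambda_z=h_z(t)1\{h_z(t)<L\}$, $\tilde f_z=\sqrt{\lambda_z}f_z$, and $\tilde g_z=\sqrt{\lambda_z}g_z$. If $\tilde f_z\tilde g_z\ge d$, then one factor is at least $\sqrt d$. Apply Lemma 3 with $\tau_0=\sqrt d$ and Lemma 2(c) with $\mu=\sqrt L$. Given $t$, the probability that $\tilde f_z\tilde g_z\ge d$ and $\tilde f_z\ge\sqrt d$ for some $z$ is at most

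$$C(L/d)^{1/4}+C\big(\sqrt M\operatorname{err}(\tilde f)/d\big)^{1/3}+3\|\tilde f\|\sqrt{\operatorname{err}(\tilde g)}/d .$$

Now average over $t$ with density $\gamma$. The mean of $\|\tilde f\|^2$ is at most $M$. Each of the blocks $(U,U',T)$ and $(V,V',T)$ has exactly $n$ samples, so by (5) the means of $\operatorname{err}(\tilde f)$ and $\operatorname{err}(\tilde g)$ are at most $\mathcal E$. By Jensen and Cauchy–Schwarz, the average is at most $C(\rho^{1/5}+\rho^{1/3}+\rho)$. The case $\tilde g_z\ge\sqrt d$ is symmetric. ∎

The last lemma shows that few errors occur with posterior probability far below $\varepsilon/K_0$.

*Lemma 5:* For every $s>0$,

$$\Pr\{X\ne\hat x(Y^n),\ \pi(X\mid Y^n)\le s\}\le C\varepsilon\,(sK_0/\varepsilon)^{1/11}.$$

*Proof:* By summing a geometric series, it suffices to prove the same bound for

$$B=\{(x,y):x\ne\hat x(y),\ s/2<\pi(x\mid y)\le s\}.$$

Write its probability as $\theta\varepsilon$, with $0<\theta\le1$, and put $d=\theta\varepsilon/s$. If $d\le80\sqrt M$, then $\theta\le80sK_0/\varepsilon$, and the bound follows because $\theta\le1$. So assume that $d>80\sqrt M$.

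Let $Q(x,y)=w_x(y)1_B(x,y)/(\theta\mathcal E)$ be the density of $(X,Y^n)$ conditioned on $B$. Then $Q(x,y)\le\sigma(y)/(Md)$.

*Step 1: choice of a parameter value.* Consider the two splits of the sample, $(U\mid V,T)$ and $(V\mid U,T)$. Draw $y$ and $y'$ independently from $Q(\cdot\mid x)$. For a given split, form a spliced sample from the first part of $y$ and the second part of $y'$. Let $c_x$ be the sum, over the two splits, of the probability that $\hat x$ maps the spliced sample to $x$. For each split, a pair $(y,y')$ is counted for only one $x$. Hence

$$\sum_{x:\,Q(x)\ge1/(4M)}Q(x)c_x\le2\cdot4M\iint\frac{\sigma(y)\sigma(y')}{(Md)^2}\,dy\,dy'=\frac{8M}{d^2}.$$

Put $e_x=\int_{\hat x\ne x}w_x$, so that $\sum_xe_x=\mathcal E$. Each of the following sets has $Q$-probability at most $1/4$:

- the $x$ with $Q(x)<1/(4M)$;
- the $x$ with $e_x>4\mathcal EQ(x)$;
- the $x$ with $Q(x)\ge1/(4M)$ and $c_x>32M/d^2$.

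Fix an $x$ outside all three, so that $c_x\le1/200$. Put $\varphi=Q(\cdot\mid x)$ and $b=\theta\mathcal EQ(x)$. Then $e_x\le4b/\theta$ and $b\ge ds/4$. Wherever $\varphi>0$, we have

$$w_x=b\varphi,\qquad\sigma\ge w_x/s\ge d\varphi/4 . \tag{6}$$

*Step 2: $\varphi$ is comparable to a product.* Take either split $y=(y_1,y_2)$, with marginal densities $\varphi_1,\varphi_2$. Choose $a_i$ so that, under $\varphi_i$, the ratio $\varphi_i(y_i)/w_x(y_i)$ is at most $a_i$ with probability at least $0.1$, and less than $a_i$ with probability at most $0.1$.

The spliced sample has density $\varphi_1\varphi_2$. With probability at least $1/100-1/200$, it satisfies both $\varphi_1\varphi_2\le a_1a_2w_x$ and $\hat x\ne x$. Therefore

$$1/200\le a_1a_2e_x\le4a_1a_2b/\theta .$$

Under $\varphi$, both ratios are at least their $a_i$ with probability at least $0.8$. In that event,

$$\varphi_1\varphi_2\ge a_1a_2b\,\varphi\ge\theta\varphi/800. \tag{7}$$

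Denote marginals by their arguments, and put $\nu(y)=\varphi(u)\varphi(v)\varphi(t)$. By Markov's inequality, each of

$$\varphi(u,t)\varphi(v,t)\le10\,\varphi(y)\varphi(t),\qquad\nu(y)\le10\,\varphi(y) \tag{8}$$

has $\varphi$-probability at least $0.9$. So there is a set of $\varphi$-probability at least $0.4$ on which $\varphi>0$, (8) holds, and (7) holds for both splits. Multiplying the two instances of (7) and using (8) shows that, on this set,

$$\nu/10\le\varphi\le10(800/\theta)^2\nu .$$

*Step 3: conclusion.* This set has $\nu$-probability at least $\theta^2/C$, and by (6) we have $\sigma\ge d\nu/40$ on it. Lemma 4 gives $\theta^2\le C(K_0/d)^{1/5}$. Substituting $d=\theta\varepsilon/s$ yields $\theta^{11}\le CsK_0/\varepsilon$. ∎

## III. Theorems and Proofs

The first theorem identifies the constant that replaces $M-1$.

*Theorem 1:* For every positive prior $p$ there are $C_p,\varepsilon_p>0$ such that, for all $n\ge2$ and $0<\varepsilon\le\varepsilon_p$,

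$$F_n(p,\varepsilon)\le H_b(\varepsilon)+\varepsilon\log\kappa(p)+C_p\,\varepsilon\,\big(\log\tfrac1\varepsilon\big)^{-1/10}. \tag{9}$$

For each fixed $n\ge2$, models with $|\mathcal Y|=M$ attain $H_b(\varepsilon)+\varepsilon\log\kappa(p)+o(\varepsilon)$ as $\varepsilon\to0$. Hence (2) holds.

*Proof of the upper bound:* In this proof, $C$ may depend on $p$ but not on $n$ or the model. Put $\kappa=\kappa(p)$, $p_*=\min_xp(x)$, and $b=2\varepsilon/p_*$. We may assume that $b\le1$.

For $x\ne z$ we have $e(y)\ge p_*\min\{w_x(y),w_z(y)\}$. Thus

$$\Big(\int\sqrt{w_xw_z}\Big)^2\le\int\min\{w_x,w_z\}\int\max\{w_x,w_z\}\le b .$$

Now split $Y^n=(U,V)$ into blocks of $\lambda n=\lfloor n/2\rfloor$ and $(1-\lambda)n$ samples, so that $1/3\le\lambda\le1/2$. Because the samples are i.i.d., the integral $\int\sqrt{w_xw_z}$ is at most $b^{\lambda/2}$ for the first block and $b^{(1-\lambda)/2}$ for the second. By Markov's inequality, given $X=z$ and for any $a>0$,

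$$\Pr\Big\{\frac{w_x(U)}{w_z(U)}\ge ab^{\lambda}\Big\}\le a^{-1/2},\qquad\Pr\Big\{\frac{w_x(V)}{w_z(V)}\ge ab^{1-\lambda}\Big\}\le a^{-1/2}. \tag{10}$$

In particular, the maximum likelihood estimator based on either block errs with probability at most $Mb^{1/6}$, whatever the parameter value. Let $G$ be the set of samples on which these two estimators disagree. Then

$$\int_Gm\le C\varepsilon^{1/6},\qquad\int_{G^c}w_z(u)w_{z'}(v)\le C\varepsilon^{1/6}\quad(z\ne z'). \tag{11}$$

Define $\xi\in[0,1]$ by $\int_Ge=\xi\varepsilon$, and let $\delta,\eta\in(0,1)$.

*Step 1: a random matrix.* Independently for each $z$, draw $(U_z,V_z)$ from $w_z$. Set $A_{xz}=1$ if

$$w_x(U_z)\ge\delta b^\lambda w_z(U_z)\quad\text{and}\quad w_x(V_z)\ge\delta b^{1-\lambda}w_z(V_z),$$

and $A_{xz}=0$ otherwise. The diagonal entries are one.

Suppose that rows $x\ne x'$ and columns $z\ne z'$ form a submatrix of ones. Then the spliced sample $y=(U_z,V_{z'})$ satisfies

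$$e(y)\ge p_*\min\{w_x(y),w_{x'}(y)\}\ge2\delta^2\varepsilon\,w_z(U_z)w_{z'}(V_{z'}).$$

Its density is $w_z(u)w_{z'}(v)$. So the probability that this inequality holds with $y\in G$ is at most $\xi/(2\delta^2)$. By (11) and the union bound, $A$ is admissible except with probability $C(\xi/\delta^2+\varepsilon^{1/6})$. Consequently,

$$\sum_{x\ne z}p(z)\Pr\{A_{xz}=1\}\le\kappa+C(\xi/\delta^2+\varepsilon^{1/6}). \tag{12}$$

*Step 2: counting plausible wrong values.* For a set $B$ of pairs $(x,y)$, put $R(B)=\sum_x\int1_B(x,y)m(y)\,dy$. Consider

$$B_0=\{(x,y):x\ne\hat x(y),\ \pi(x\mid y)\ge\eta\varepsilon\}.$$

On $B_0$, with $z=\hat x(y)$, we have $w_x\ge\frac12p_*^2\eta b\,w_z$ and $m=p(z)w_z+e$. Hence

$$R(B_0)\le M\varepsilon+\sum_{x\ne z}p(z)\Pr\big\{w_x(U_z,V_z)\ge\tfrac12p_*^2\eta b\,w_z(U_z,V_z)\big\}.$$

If the event in braces occurs and $A_{xz}=0$, then one of the events in (10) occurs with $a=p_*^2\eta/(2\delta)$. Together with (12), this gives

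$$R(B_0)\le\kappa+C\big(\xi/\delta^2+\sqrt{\delta/\eta}+\varepsilon^{1/6}\big). \tag{13}$$

*Step 3: the entropy.* Let $P(B)=\Pr\{(X,Y^n)\in B\}$. For any $\Lambda>0$, the inequality $\log t\le t-1$ gives

$$\mathbb E\Big[\log\frac1{\pi(X\mid Y^n)};\ B\Big]\le P(B)(\log\Lambda-1)+\frac{R(B)}\Lambda . \tag{14}$$

Partition the error event into three sets, and apply (14) to each.

- $B_1$ is the part with $y\in G$. Here $P(B_1)=\xi\varepsilon$ and $R(B_1)\le C\varepsilon^{1/6}$. Take $\Lambda=\kappa\varepsilon^{-11/12}$.
- $B_2=B_0\setminus B_1$. Here (13) bounds $R(B_2)$. Take $\Lambda=\kappa/\varepsilon$.
- $B_3$ is the remainder. Here $P(B_3)\le M\eta\varepsilon$ and $R(B_3)\le M$. Take $\Lambda=\kappa/(\eta\varepsilon)$.

Put $L=\log(1/\varepsilon)$. Adding the three bounds and using (3), we find

$$\frac{H(X\mid Y^n)}\varepsilon\le\log\frac\kappa\varepsilon+1-\frac{\xi L}{12}+C\Big(\frac\xi{\delta^2}+\sqrt{\frac\delta\eta}+\eta+\eta\log\frac1\eta+\varepsilon^{1/12}\Big).$$

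Choose $\delta=L^{-1/3}$ and $\eta=L^{-1/9}$. For large $L$, the two terms containing $\xi$ have a nonpositive sum, and the other error terms are $O(L^{-1/10})$. Since $H_b(\varepsilon)=\varepsilon(L+1)+O(\varepsilon^2)$, this proves (9). ∎

*Proof of attainability:* Let $A$ attain $\kappa=\kappa(p)$, and put $t=\varepsilon/\kappa$. Take $\mathcal Y=\mathcal X$ and

$$p(z\mid x)=A_{xz}\big(t\,p(z)/p(x)\big)^{1/n}\qquad(z\ne x),$$

with the remaining probability placed on $z=x$. For small $\varepsilon$ this is a model, and $p(x\mid x)\to1$ as $\varepsilon\to0$.

By admissibility, a sample containing two different symbols determines $X$. Consider the constant sample $(z,\dots,z)$. Its joint probability with $X=z$ is $p(z)(1-o(1))$. Its joint probability with $X=x$ is $tp(z)$ for each of the $d_z$ values $x\ne z$ with $A_{xz}=1$. It therefore contributes $d_zt\,p(z)$ to the error probability and $d_zt\,p(z)(\log(1/t)+1+o(1))$ to the entropy.

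Since $\sum_zd_zp(z)=\kappa$, the error probability is $\varepsilon$ and the entropy is $\varepsilon(\log(\kappa/\varepsilon)+1+o(1))$. ∎

Theorem 1 keeps $M$ fixed. The second theorem holds uniformly in $M$.

*Theorem 2:* Let $p$ be uniform and put

$$K=\min\{M,\ \sqrt M+M^{3/2}\varepsilon\}.$$

There is an absolute constant $C$ such that every model with $n\ge2$ and error probability $\varepsilon>0$ satisfies

$$H(X\mid Y^n)\le\varepsilon\log(K/\varepsilon)+C\varepsilon. \tag{15}$$

Conversely, let $0<\varepsilon\le1/2$. If $\varepsilon\le1/M$ or $\varepsilon\ge(\log M)/\sqrt M$, then

$$F_2(p,\varepsilon)\ge\varepsilon\log(K/\varepsilon)-C\varepsilon. \tag{16}$$

In the remaining range, (16) holds with $\varepsilon\log\log M$ subtracted from its right side.

In particular, fix $a>0$, let $\varepsilon=M^{-a}$, and let $M\to\infty$. Then

$$\frac{\sup_{n\ge2}F_n(p,\varepsilon)}{\varepsilon\log M}\longrightarrow\begin{cases}1+a,&a\le1/2,\\[2pt]3/2,&1/2\le a\le1,\\[2pt]1/2+a,&a\ge1.\end{cases}$$

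Fano's inequality gives $1+a$ throughout.

*Proof of (15):* With $M$ in place of $K$, the bound follows from (1). By (3) and Lemma 5,

$$\begin{aligned}H(X\mid Y^n)&\le\varepsilon+\varepsilon\log\frac{K_0}\varepsilon+\int_0^\infty\Pr\Big\{X\ne\hat x(Y^n),\ \pi(X\mid Y^n)\le\frac{\varepsilon\exp(-v)}{K_0}\Big\}dv\\&\le\varepsilon\log\frac{K_0}\varepsilon+C\varepsilon .\end{aligned}$$

Since $K=\min\{M,K_0\}$, this proves (15). ∎

*Proof of the lower bounds:* Let $n=2$. Suppose that each sample is independently replaced, with probability $1-\omega$, by a new symbol naming $X$. Both the entropy and the error probability are then multiplied by $\omega^2$. It therefore suffices to find a model with error probability at least $\varepsilon$ and the required ratio of entropy to error probability.

If $M<100$, let one value always emit a blank. Let every other value emit the blank with probability $a$ and its own name otherwise. Choose $a$ so that $(M-1)a^2/M=\varepsilon$. Every error occurs with posterior probability at most $a^2\le2\varepsilon$, which gives (16).

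For $M\ge14$, let $q$ be the largest prime with $2(q^2+q+1)\le M$. The plane of order $q$ has $N=q^2+q+1$ points and $N$ lines, with $r=q+1$ points on each line and $r$ lines through each point. Bertrand's postulate gives

$$M/8<N\le M/2,\qquad r^2\le2N,\qquad\sqrt M/3\le r\le\sqrt M .$$

Assume from now on that $M\ge100$.

*First model, for $\varepsilon\le1/M$.* Identify $N$ parameter values with the points and $N$ others with the lines. A point emits itself. A line emits each of its points with probability $a\le1/r$, and otherwise its own name. All remaining values emit their names.

Only a sample that repeats a single point leaves $X$ in doubt. For any $n\ge2$, therefore,

$$P_e(X\mid Y^n)=Nra^n/M, \tag{17}$$

and every error occurs with posterior probability at most $a^n$. For $n=2$, (17) takes all positive values up to $N/(Mr)\ge1/(8\sqrt M)\ge1/M$. Choose $a$ to make it equal to $\varepsilon$. Then

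$$H(X\mid Y^2)\ge\varepsilon\log\frac{Nr}{M\varepsilon}\ge\varepsilon\log\frac{\sqrt M}{24\varepsilon}.$$

Since $K\le2\sqrt M$ in this range, (16) follows.

*Second model, for $\varepsilon>1/M$.* Identify $N$ parameter values with the lines, and let each emit a uniformly chosen point of that line. Every other value emits a uniformly chosen point of the whole plane with probability $a$, and its own name otherwise. Choose $a$ so that

$$\varepsilon_1:=\frac{M-N}M\,a^2=\max\Big\{\varepsilon,\frac{\log M}{\sqrt M}\Big\}\le\frac12 .$$

When two points are observed, the MAP estimate is a line through them. The values that are not lines therefore contribute $\varepsilon_1$ to the error probability. Their errors occur with posterior probability at most $a^2r^2/N^2\le32\varepsilon_1/M$. A line is misjudged only if the two points coincide, so the lines contribute some $\varepsilon_2\le N/(Mr)\le2/\sqrt M$. Hence

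$$\frac{H(X\mid Y^2)}{P_e(X\mid Y^2)}\ge\Big(1-\frac{\varepsilon_2}{\varepsilon_1}\Big)\log\frac M{32\varepsilon_1}\ge\log\frac M{32\varepsilon_1}-3,$$

where we used $\varepsilon_2/\varepsilon_1\le2/\log M$ and $M/\varepsilon_1\le M^{3/2}$.

If $\varepsilon\ge(\log M)/\sqrt M$, then $M/\varepsilon_1\ge K/\varepsilon$. Otherwise $M/\varepsilon_1=M^{3/2}/\log M\ge K/(2\varepsilon\log M)$. This proves the remaining claims. ∎

Finally, we return to the setting of [1]. There too, $\log(M-1)$ can be replaced by $\frac12\log M$, and the factor $\frac12$ cannot be lowered.

*Corollary:* Let the prior be uniform. For every fixed model in which $\varepsilon_n=P_e(X\mid Y^n)$ is positive and tends to zero,

$$\limsup_{n\to\infty}\frac{H(X\mid Y^n)-H_b(\varepsilon_n)}{\varepsilon_n}\le\log\kappa_M<\tfrac12\log M .$$

For every $M\ge14$ there is such a model, with finite $\mathcal Y$, for which the limit exists and is at least $\frac12\log M-\log24$.

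*Proof:* The first claim follows from (9) and (4). For the second, take the first model above with $a=1/r$. It satisfies

$$H(X\mid Y^n)=\frac NM\Big[\log(1+ra^n)+ra^n\log\frac{1+ra^n}{a^n}\Big].$$

By (17), this equals $H_b(\varepsilon_n)+\varepsilon_n\log(Nr/M)+o(\varepsilon_n)$, and $Nr/M\ge\sqrt M/24$. ∎

## IV. Conclusions

At small error probability, a second sample changes the sharp constant in Fano's inequality from $M-1$ to $\kappa(p)$, and no further fixed number of samples changes it again. The upper bounds need no assumption on $\mathcal Y$ or on the supports of the distributions. They do need the samples to be identically distributed: with conditional independence alone, all samples but one could be uninformative, and (1) would again be sharp.

For the uniform prior, determining the sharp constant for all $M$ would decide for which orders projective planes exist. Three other questions are left open here. We have not removed the term $\varepsilon\log\log M$ in the intermediate range of Theorem 2. That theorem describes the worst case over $n\ge2$, and for a prescribed $n\ge3$ a smaller bound may hold when $\varepsilon$ is polynomially small in $M$. Lastly, the Corollary determines the best constant for fixed models only to within a bounded additive term.

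## References

[1] F. Kanaya and T. S. Han, "The asymptotics of posterior entropy and error probability for Bayesian estimation," *IEEE Trans. Inform. Theory*, vol. 41, pp. 1988–1992, 1995.

[2] M. E. Hellman and J. Raviv, "Probability of error, equivocation, and the Chernoff bound," *IEEE Trans. Inform. Theory*, vol. IT-16, pp. 368–372, 1970.

[3] V. A. Rameshwar and N. Weinberger, "Information rates over multi-view channels," arXiv:2405.07264, 2024.

[4] M. Feder and N. Merhav, "Relations between entropy and error probability," *IEEE Trans. Inform. Theory*, vol. 40, pp. 259–266, 1994.

[5] S.-W. Ho and S. Verdú, "On the interplay between conditional entropy and error probability," *IEEE Trans. Inform. Theory*, vol. 56, pp. 5930–5942, 2010.

[6] I. Sason and S. Verdú, "Arimoto–Rényi conditional entropy and Bayesian $M$-ary hypothesis testing," *IEEE Trans. Inform. Theory*, vol. 64, pp. 4–25, 2018.

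[7] S. Prasad, "Bayesian error based sequences of mutual information bounds," arXiv:1409.6654, 2014.

[8] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, vol. 3, pp. 50–57, 1954.

[9] I. Reiman, "Über ein Problem von K. Zarankiewicz," *Acta Math. Acad. Sci. Hungar.*, vol. 9, pp. 269–273, 1958.

[10] R. C. Bose, "A note on Fisher's inequality for balanced incomplete block designs," *Ann. Math. Statist.*, vol. 20, pp. 619–620, 1949.

[11] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. System Sci.*, vol. 68, pp. 702–732, 2004.
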